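\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\centerline{\LARGE Optimal stability under compression in the block}
\centerline{\LARGE matrix model of soft spheres on tree-like graphs}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\textbf{Abstract}}
\vskip .4cm

We ask how much compression the Parisi--Pernici block matrix model can sustain
on locally tree-like $Z$-regular graphs, if the contact vectors are chosen
instead of being independent and random.
We prove an upper bound in every dimension $d$, and show that it is attained for
$d\to\infty$ with $t=Z/d\ge2$ fixed.
The optimum does not vanish at the isostatic point: writing the strain as
$R^2/d$, for $2\le t\le4$ the largest $R$ is $1-1/\sqrt t$, while independent
vectors give $1-\sqrt{2/t}$.
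For $t>2$ and even $Z$ the optimum can be reached with the forces in equilibrium
on every particle.
In each dimension $d\ge2$ there are arbitrarily large isostatic networks which
are stable under a fixed compression.
As in the original model, the vectors are not required to come from an
arrangement of spheres in space.

\vskip .3cm
Physics Subject Headings:

Physical systems: Amorphous materials, Jamming, Random graphs

Techniques: Cavity methods, Spectral graph theory

\section{Introduction}

A packing of soft spheres is stiffened by its contacts and softened by the
compressive forces which they carry \cite{alex}.
In \cite{wsnw} it is argued that, to be stable under a strain $e$, a packing in
$d$ dimensions needs a coordination $Z$ with $Z-2d\gtrsim\sqrt e$.
Effective medium theory gives the same law \cite{degiuli}.

In \cite{pari} the Hessian of an unstressed packing is modeled by a block
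Laplacian on a random regular graph, with independent uniform contact vectors.
For $d\to\infty$ with $t=Z/d$ fixed its spectrum follows a Marchenko--Pastur law
\cite{pari,pc}. Finite dimensions are studied in \cite{benet}.

In \cite{pern} a strain $R^2/d$ is added to this model. For $t\ge2$ the limiting
spectral distribution has no negative part if and only if
\begin{equation}
R\le R_0(t)=1-\sqrt{2/t}.
\label{r0}
\end{equation}
This is again the square root law, and it allows no compression at $Z=2d$.

The contact vectors of a packing are not independent; for instance the forces on
each sphere add up to zero. One can therefore ask which part of Eq.~(\ref{r0})
is due to the coordination number, and which to the randomness of the vectors.
What is the largest $R$ that \emph{any} choice of contact vectors can sustain on
a locally tree-like graph?

For graph Laplacians the analogous question leads to the Alon--Boppana bound
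$Z-2\sqrt{Z-1}$ on the spectral gap \cite{nilli}.
In \cite{st} a version for weighted graphs of large girth is proven, sharp to
leading order at large degree.
In \cite{kolo} it is shown that semi-regular bipartite graphs can beat regular
graphs of the same low average degree.
In \cite{hansen} tight frames are used to build expanders with matrix weights.
In \cite{lnpr} gapped stiffness matrices are obtained for $Z\ge2d+1$, with
vectors given by positions in $\mathbb R^d$, and it is conjectured that in that
setting $Z=2d$ is impossible.
We know of no earlier answer to the question above.

Here we answer it for $d\to\infty$. On locally tree-like regular graphs the
largest $R$ is zero for $Z<2d$. For $Z\ge2d$ it tends to
\begin{equation}
R_*(t)=\sqrt{\frac{\Lambda(t)}{t}},\qquad
\Lambda(t)=\begin{cases}
(\sqrt t-1)^2, & 2\le t\le4,\\
t/2-1, & 4\le t\le10,\\
t-2\sqrt{t-1}, & t\ge10.
\end{cases}
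\label{main}
\end{equation}
So it jumps from $0$ to $1-1/\sqrt2\approx0.293$ at the isostatic point, and the
square root law does not follow from the coordination number.
Force balance does not restore the law. It costs nothing for $t>2$ and even $Z$,
and at $Z=2d$ it allows every $R<1/\sqrt{12}\approx0.289$, for large
$d\equiv2\pmod4$.

The networks reaching the last two branches of Eq.~(\ref{main}) are related to
those of \cite{kolo,hansen}. Near $t=2$ we use networks in which each particle
is held by some of its neighbors and holds the others. A one-way structure also
underlies the polarized isostatic lattices of \cite{kl}.

In Section 2 we define the model and prove the upper bound.
In subsection 2.1 we reduce the construction of stable networks to a finite
problem. We solve it for large $d$ in subsection 2.2, and for isostatic networks
in every $d\ge2$ in subsection 2.3.

\section{The block matrix model with arbitrary contact vectors}

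A \emph{network} is a $Z$-regular graph with $N$ vertices, $Z\ge3$, in which
each edge $e$ has an orientation $i\to j$ and a unit vector
$n_e\in\mathbb R^d$. Loops and multiple edges are allowed.
For displacements $u_i\in\mathbb R^d$ let
\begin{equation}
u^TKu=\sum_{e=(i\to j)}\big(n_e\cdot(u_i-u_j)\big)^2,\qquad
u^T\Delta u=\sum_{e=(i\to j)}|u_i-u_j|^2 .
\end{equation}
The Hessian of \cite{pern} under compression is
\begin{equation}
L=K-\frac{R^2}{d}(\Delta-K).
\end{equation}
It vanishes on the $d$ translations, and it decreases as $R$ increases.
The network is \emph{stable} if $L\succeq0$. It is \emph{balanced} if at each
vertex the sum of the $n_e$ over the outgoing edges equals the sum over the
incoming edges, so that the equal contact forces of the model are in
equilibrium. Changing the sign of a vector $n_e$ does not change $L$.

A sequence of networks with $d,Z$ fixed and $N\to\infty$ is \emph{tree-like} if
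it has $o(N)$ cycles of each length. Random regular graphs are tree-like, and
the vectors may depend on the graph in any way.
Let $R_{\max}(d,Z)$ be the supremum of the $R$ for which there is a tree-like
sequence of stable networks.

If $Z<2d$ the kernel of $K$ has dimension at least $N(d-Z/2)$, while that of
$\Delta$ has dimension $o(N)$. A vector in the first and not in the second has
$u^TLu<0$ for $R>0$, so $R_{\max}=0$. For $Z\ge2d$ we want to prove the
following bound.

\begin{theorem}\label{upper}
Let $t=Z/d\ge2$ and consider any tree-like sequence.
For every $\lambda>\Lambda(t)$ the fraction of eigenvalues of $K$ in
$[0,\lambda]$ has positive lower limit. The same holds for the fraction of
negative eigenvalues of $L$, if
\begin{equation}
R^2\big(Z-2\sqrt{Z-1}\big)>(d+R^2)\,\Lambda(t).
\label{unst}
\end{equation}
\end{theorem}

We will take the trace of the cavity equations of \cite{pari,benet} against a
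suitable function of the local resolvent. We first choose this function.
For $\lambda>0$ put $r=\sqrt\lambda$ and
\[
\begin{array}{lll}
T(\lambda)=(1+r)^2, & \vartheta=r/(1+r), & \lambda\le1,\\[2pt]
T(\lambda)=\min\{2+2\lambda,\ 1+(1+r)^2\},\quad & \vartheta=r/(1+\lambda),\quad
& \lambda\ge1 .
\end{array}
\]
The function $T$ is increasing and $T(\Lambda(t))=t$.
Let $F=2/T(\lambda)$ and
\begin{equation}
f(\gamma)=\min_{\vartheta\le\theta\le1}
\Big\{\frac{\theta^2}{\lambda}+(1-\theta)^2\gamma\Big\},\qquad \gamma\ge0.
\end{equation}
Define $\gamma_0$ by $\lambda\gamma_0/(1+\lambda\gamma_0)=\vartheta$.
Then $f(\gamma)=\gamma/(1+\lambda\gamma)$ for $\gamma\ge\gamma_0$. On
$[0,\gamma_0]$ it is affine, with $f(0)=\vartheta^2/\lambda\le1$ and slope
$(1-\vartheta)^2$. It is concave and increasing, and
\begin{equation}
\frac{\gamma}{1+\lambda\gamma}\le f(\gamma)\le\frac1\lambda,\qquad
f'(\gamma)\le\frac1{(1+\lambda\gamma)^2}.
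\label{fprop}
\end{equation}

\begin{lemma}\label{scalar}
For $x\ge0$ and $p,q\in(0,1]$, with $D=p+q-pq$,
\begin{gather}
f(x)+(1-x)f(0)\le F, \label{ed1}\\
\Phi\equiv p\,f\Big(\frac{1-q}{D}\Big)+q\,f\Big(\frac{1-p}{D}\Big)\le F.
\label{ed2}
\end{gather}
\end{lemma}

\begin{proof}
For $\lambda\le1$ the choice $\theta=\vartheta$ gives
$f(\gamma)\le(1+\gamma)/(1+r)^2$, with equality at $0$.
This proves Eq.~(\ref{ed1}). Since $D\le1$, it also gives
\[
(1+r)^2\,\Phi\le p+q+1-\frac{pq}{D}\le1+D\le2.
\]

Let $\lambda\ge1$. Then $\vartheta\le1/2$, $\gamma_0\le1$,
$f(1)=1/(1+\lambda)\le F$ and $f'(1)=f(0)$. So Eq.~(\ref{ed1}) follows from
concavity. Put
\[
a=\frac{1-q}{D},\qquad b=\frac{1-p}{D},\qquad z=\frac{(1-p)(1-q)}{D}.
\]
These numbers are nonnegative, with $ab=z(1+z)$ and $a,b\le1+z$. Moreover
\[
p=1-\frac{b}{1+z},\qquad q=1-\frac{a}{1+z},\qquad pa=a-z,\qquad qb=b-z.
\]
We bound $\Phi=pf(a)+qf(b)$ on the set of all such triples $(a,b,z)$, allowing
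$p=0$ or $q=0$. If $b=0$, then $\Phi=f(a)+(1-a)f(0)\le F$. If $q=0$, then
$a\ge1$ and $\Phi=f(a)/a\le f(1)$. The cases $a=0$ and $p=0$ are symmetric.

Suppose that $a>0$ and $b<\gamma_0$. Fix $a$, and let $z$ vary from
$\max(0,a-1)$ to the value at which $b=z(1+z)/a$ equals $\gamma_0$. On this
interval
\[
\Phi=\Big(1-\frac za\Big)f(a)+\Big(1-\frac a{1+z}\Big)f(0)
+(1-\vartheta)^2\Big(\frac{z(1+z)}a-z\Big),
\]
\[
\frac{d^2\Phi}{dz^2}=\frac2a\Big[(1-\vartheta)^2-\frac{a^2f(0)}{(1+z)^3}\Big]
\ge0,
\]
because $a\le1+z$ and $f(0)\le\vartheta^2\le(1-\vartheta)^2$.
So $\Phi$ is largest at an endpoint. At the left endpoint $b=0$ or $q=0$, and at
the right one $b=\gamma_0$. Repeating this step with $a$ and $b$ exchanged, we
may assume $a,b\ge\gamma_0$. Then $\Phi$ equals
\[
\Phi_0=\frac{a-z}{1+\lambda a}+\frac{b-z}{1+\lambda b}.
\]
At fixed $z>0$ the product $ab$ is fixed, so $\Phi_0$ is a linear fractional
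function of $a+b$, hence monotone in it. The extreme values of $a+b$ occur at
$\{a,b\}=\{z,1+z\}$ and at $a=b$. In the first case
$\Phi_0\le1/(1+\lambda)$. In the second case $p=q$ and, by Cauchy--Schwarz,
\begin{equation}
\Phi_0=\frac{2}{1+\lambda/p+1/(1-p)}\le\frac2{1+(1+r)^2}.
\label{sym}
\end{equation}
Both bounds are at most $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $\lambda>\Lambda(t)$, so that $t<T(\lambda)$, and an integer $\ell$.
Call a vertex \emph{good} if its ball of radius $\ell$ induces a tree, and
$u^T(K-\lambda)u>0$ for all $u\ne0$ supported on this ball.
Let $\beta$ be the fraction of vertices which are not good.

Let $h$ be a half-edge at a good vertex $i$. Denote by $n_h$ its vector, by $j$
the other end of the edge, and by $\bar h$ the half-edge at $j$.
For $0\le k\le\ell$ define
\[
s_k(h)=\min_u\big\{1-2\,n_h\cdot u_j+u^T(K-\lambda)u\big\},
\]
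where $u$ is supported on the vertices of the branch beyond $h$ within distance
$k$ of $i$. Then $1=s_0(h)\ge s_1(h)\ge\dots$\,.
Restrict $K-\lambda$ to the ball of radius $k$ and minimize over the branches.
The resulting Schur complement is
\begin{equation}
M_k(i)=\sum_{h\text{ at }i}s_k(h)\,n_hn_h^T-\lambda\succ0 .
\label{Mk}
\end{equation}
If $j$ is good too and $k<\ell$, minimizing over all branches at $i$ except that
of $h$, and then over $u_i$, gives
\begin{equation}
1-s_{k+1}(\bar h)=n_h^T\big[M_k(i)+(1-s_k(h))\,n_hn_h^T\big]^{-1}n_h .
\label{cav}
\end{equation}

The trace of Eq.~(\ref{Mk}) shows that $\sum_{h\text{ at }i}s_\ell(h)>0$.
Hence there is a $k<\ell$ for which the numbers
$\epsilon(h)=s_k(h)-s_{k+1}(h)\ge0$, summed over the half-edges at all good
vertices, add up to at most $ZN/\ell$. Fix this $k$.

For an edge with two good ends write $p=s_k(h)$, $q=s_k(\bar h)$ and
$x=1-q+\epsilon(\bar h)$. By Eq.~(\ref{cav}) and the Sherman--Morrison formula,
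\begin{equation}
(1-p)x<1,\qquad n_h^TM_k(i)^{-1}n_h=\frac{x}{1-(1-p)x}.
\label{sm}
\end{equation}
In particular $(1-p)(1-q)<1$, so at least one of $p,q$ is positive.

We now raise some of the weights. For $h$ at a good vertex put
$\tilde s(h)=s_k(h)$ if the other end is good and $s_k(\bar h)>0$, and
$\tilde s(h)=1$ otherwise. Let
\[
G_i^{-1}=\sum_{h\text{ at }i}\tilde s(h)\,n_hn_h^T-\lambda\succeq M_k(i).
\]
By Eq.~(\ref{fprop}),
\begin{equation}
d\le\operatorname{tr}\big[f(G_i)(G_i^{-1}+\lambda)\big]
=\sum_{h\text{ at }i}\tilde s(h)\,n_h^Tf(G_i)\,n_h .
\label{trace}
\end{equation}
Sum this over the good vertices and collect the terms by edges. By monotonicity
and Jensen's inequality, $f(0)\le n^Tf(G_i)n\le f(n^TG_in)$ for each unit vector
$n$. Put $C=\max(1,\lambda^{-2})$. There are three kinds of edges.

An edge with only one good end contributes at most $1/\lambda$.

Consider an edge with two good ends and $q\le0<p$. Then $\tilde s(h)=1$ and
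$\tilde s(\bar h)=q$, and Eq.~(\ref{cav}) gives $n_h^TG_in_h\le x$.
By Eq.~(\ref{ed1}) the edge contributes at most
$f(x)+qf(0)\le F+\epsilon(\bar h)$.

Consider an edge with two good ends and $p,q>0$. By Eq.~(\ref{sm}),
$n_h^TG_in_h\le a(x)$, where $a(x)=x/(1-(1-p)x)$. One has
$a'\le(1+a)^2$, so $f\circ a$ is $C$-Lipschitz by Eq.~(\ref{fprop}).
Also $a(1-q)=(1-q)/D$. The same holds at the other end, so by Eq.~(\ref{ed2})
the edge contributes at most $F+C(\epsilon(h)+\epsilon(\bar h))$.

Adding up and dividing by $Nd$ we obtain
\[
1-\beta\le\frac{t}{T(\lambda)}+\frac{Ct}{\ell}+\frac{t\beta}{\lambda}.
\]
Fix $\ell$ so large that the first two terms add up to less than $1$. Then
$\beta$ is bounded below by a positive constant.

Only $o(N)$ balls fail to induce a tree. So a positive fraction of the balls
induce a tree and support some $u\ne0$ with $u^TKu\le\lambda|u|^2$.
Since the degree is bounded, a positive fraction of these can be chosen pairwise
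disjoint and non-adjacent. The min-max principle gives the claim on $K$.

A tree of degree at most $Z$ has adjacency norm at most $2\sqrt{Z-1}$, so the
same vectors satisfy $u^T\Delta u\ge(Z-2\sqrt{Z-1})|u|^2$.
If Eq.~(\ref{unst}) holds and $\lambda$ is close enough to $\Lambda(t)$, they
have $u^TLu<0$. This gives the claim on $L$.
\end{proof}

\subsection{Stable networks from random lifts}

Let $B$ be a fixed network of degree $Z_0$, called the \emph{base}.
We say that $B$ \emph{has gap} $\lambda>0$ if
\begin{itemize}
\item[(a)] on $B$, $K\succeq\lambda$ on the orthogonal complement of the
translations;
\item[(b)] on the universal covering tree of $B$, with the vectors inherited
from $B$, $K\succeq\lambda$ on square summable displacements.
\end{itemize}
By the min-max principle, (a) holds as soon as $u^TKu\ge\lambda|u|^2$ on some
subspace whose codimension is at most the number of translations.
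Let $\chi$ be the larger of $2\sqrt{Z_0-1}$ and minus the least adjacency
eigenvalue of $B$.

In a random $m$-lift each edge $e=(i\to j)$ is replaced by the $m$ edges
$(i,y)\to(j,\pi_e(y))$, all with vector $n_e$. The $\pi_e$ are independent
uniform permutations of $\{1,\dots,m\}$. Lifts of a balanced base are balanced.

We use Theorem 2 of \cite{bc}. Let
$A=A_0\otimes1+\sum_e(A_e\otimes S_e+A_e^*\otimes S_e^*)$, with finitely many
fixed matrices $A_0=A_0^*$ and $A_e$, and independent uniform $m\times m$
permutation matrices $S_e$. Restrict $A$ to the vectors whose sum over
$\{1,\dots,m\}$ vanishes. As $m\to\infty$ its spectrum converges in probability,
in Hausdorff distance, to that of the same expression with the $S_e$ replaced by
the generators of a free group in the regular representation.

For the matrices $K$ and $\Delta$ of a lift, the limit is a direct sum of copies
of the operator on the covering tree. On vectors constant on the fibers they act
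as on $B$. So, with probability tending to one, a lift of a base with gap
$\lambda$ has $K\succeq\lambda-o(1)$ on the complement of the translations, and
$\|\Delta\|\le Z_0+\chi+o(1)$.

Lifts can be superposed. Split $\mathbb R^d$ into orthogonal subspaces, and take
in each a base with gap $\lambda$. Take independent lifts with the same number
$N$ of vertices, label each by an independent uniform bijection with
$\{1,\dots,N\}$, and unite the edges. The degrees add up to some $Z$, the matrix
$K$ is a direct sum, and balance is preserved. The expected number of cycles of
each length stays bounded as $N\to\infty$. We thus get a tree-like sequence for
which, on the complement of the translations,
\begin{equation}
L\succeq\lambda-\frac{R^2}{d}\|\Delta\|-o(1),\qquad
\|\Delta\|\le Z+\sum_B\chi+o(1).
\label{lift}
\end{equation}
The degree can be raised by one by adding a random perfect matching with
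arbitrary vectors. This keeps the sequence tree-like, does not decrease $K$, and
increases $\|\Delta\|$ by at most $2$.

To check (a) and (b) we use the elementary inequality
\begin{equation}
(X-Y)^2\ge sX^2-\frac{s}{1-s}\,Y^2,\qquad s<1.
\label{split}
\end{equation}

\begin{lemma}\label{cert}
Assign a number $s_h<1$ to each half-edge of $B$. Condition (b) holds if, for
each vertex $i$ and each $h$ at $i$,
\[
M_i\equiv\sum_{h'\text{ at }i}s_{h'}n_{h'}n_{h'}^T-\lambda\succ0,\qquad
\Big(s_h+\frac{s_{\bar h}}{1-s_{\bar h}}\Big)\,n_h^TM_i^{-1}n_h\le1 .
\]
\end{lemma}

\begin{proof}
Let $u$ have finite support, and root the tree outside it. Apply
Eq.~(\ref{split}) to each edge, with $X$ the displacement of the parent along
the edge vector, $Y$ that of the child, and $s$ the number at the parent.
At a vertex $i$ whose half-edge $h$ leads to its parent, the terms add up to the
quadratic form of
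$\lambda+M_i-(s_h+s_{\bar h}/(1-s_{\bar h}))\,n_hn_h^T\succeq\lambda$.
\end{proof}

In two of the constructions the edges are divided into \emph{supports} and
\emph{braces}. Each vertex $i$ has a subspace $V_i$, which contains the vectors
of its incoming supports and of its braces. Let $S_i^{\rm out}$, $S_i^{\rm in}$
and $S_i^{\rm br}$ be the sums of $n_hn_h^T$ over the half-edges at $i$ of
outgoing supports, incoming supports and braces.

\begin{lemma}\label{anchor}
Fix $\mu,\nu,\kappa>0$. Consider a sequence of such bases and numbers
$\Omega\to\infty$ for which, uniformly in $i$:
\begin{itemize}
\item $S_i^{\rm out}$ leaves $V_i$ invariant, and $S_i^{\rm out}\succeq\mu$ on
$V_i^\perp$;
\item the component in $V_i^\perp$ of the vector of each outgoing support has
squared length at most $\nu$;
\item on $V_i$, $S_i^{\rm out}+S_i^{\rm br}\succeq(\kappa-o(1))\Omega$ and
$S_i^{\rm in}\preceq(1+o(1))\Omega$.
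\end{itemize}
If $\lambda<\mu-\nu/(1+\kappa)$, then (b) holds for $\Omega$ large enough.
\end{lemma}

\begin{proof}
Choose $x>1$ and $\epsilon>0$ with $x-1<(1-\epsilon)\kappa$ and
$\nu/x<(1-\epsilon)\mu-\lambda$. In Lemma \ref{cert} put $s_h=1-x$ at the heads
of the supports, and $s_h=1-\epsilon$ on all other half-edges.
Then $M_i$ is block diagonal. It is at least $(1-\epsilon)\mu-\lambda$ on
$V_i^\perp$, and it tends to $+\infty$ on $V_i$.
At the tail of a support the factor in parentheses is $1/x-\epsilon$, and
eventually $n_h^TM_i^{-1}n_h<x$. On the other half-edges that factor is bounded,
and $n_h^TM_i^{-1}n_h\to0$.
\end{proof}

\subsection{Optimal networks in large dimension}

\begin{theorem}\label{lower}
Let $d\to\infty$ with $Z\ge2d$ and $Z/d\to t<\infty$. Then
$R_{\max}(d,Z)\to R_*(t)$.

For fixed $R<R_*(t)$ and $d$ large enough, there is a tree-like sequence in
which $L$ is positive definite on the complement of the translations, uniformly
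in $N$. These networks can be taken balanced if $t>2$ and $Z$ is even. They can
also be taken balanced if $Z=2d$, $d\equiv2\pmod4$ and $R<1/\sqrt{12}$.
\end{theorem}

Theorem \ref{upper} gives $\limsup R_{\max}\le R_*(t)$. For the converse fix
$t_0\ge2$ and $0<\lambda<\lambda_0=\Lambda(t_0)$. We construct bases with gap
$\lambda$, in dimension $d_0$ and with even degree $Z_0$, for which
$Z_0/d_0-t_0$ and $\chi/Z_0$ are arbitrarily small. They will be balanced if
$t_0>2$. Let $t_1=(3+\sqrt5)/2$; this is the value of $t_0$ at which
$\lambda_0+\sqrt{\lambda_0}=1$.

For $d'$ even and $k>d'$ the harmonic frame in $\mathbb R^{d'}$ consists of the
$k$ unit vectors
\begin{equation}
w_j=\sqrt{2/d'}\,\Big(\cos\frac{2\pi jl}{k},\,\sin\frac{2\pi jl}{k}
\Big)_{l=1}^{d'/2},\qquad
\sum_jw_j=0,\quad\sum_jw_jw_j^T=\frac k{d'} .
\label{harm}
\end{equation}

\paragraph{The case $t_0\ge10$.}
Take one vertex with $k>d_0$ loops, whose vectors satisfy
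$\sum nn^T=k/d_0$. This base is balanced, (a) is empty, and
$\chi=2\sqrt{2k-1}$. Put $t'=2k/d_0$. Lemma \ref{cert}, with all
$s_h=1-1/\sqrt{t'-1}$, gives the gap
\begin{equation}
t'-2\sqrt{t'-1}.
\label{tight}
\end{equation}
Harmonic frames with $d_0\to\infty$ and $t'\to t_0$ give the required bases.

\paragraph{The case $t_1\le t_0\le10$.}
Fix $\eta>0$ and a rational number $\tau=k/d'>1$, with $d'$ even. Let
$\mathbb R^{d_0}=V_1\oplus\dots\oplus V_p$, with a harmonic frame of $k$ vectors
in each $V_j\simeq\mathbb R^{d'}$. The vertices are $1,\dots,p$.
For $i\ne j$ put one support $i\to j$ for each vector of the frame of $V_j$.
At $j$ put, as braces, $\lfloor\eta p\rfloor$ loops for each vector of that
frame.

The base is balanced, since the frames sum to zero. As $p\to\infty$ one has
$Z_0/d_0\to2\tau(1+\eta)$. The adjacency eigenvalues are at least $-2k$, so
$\chi=o(Z_0)$. On the components in $V_j$, the matrix $K$ is $\tau$ times the
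Laplacian of a star centered at $j$. So (a) holds for $\lambda\le\tau$.
Lemma \ref{anchor} applies with $\mu=\tau$, $\nu=1$, $\kappa=2\eta$ and
$\Omega=\tau p$. Hence for large $p$ the base has gap $\lambda$ if
\[
\lambda<\tau-\frac1{1+2\eta}.
\]
The right side equals $\lambda_0$, and $2\tau(1+\eta)=t_0$, at
\[
\begin{array}{lll}
\tau=\lambda_0+\sqrt{\lambda_0},\quad & 1+2\eta=1/\sqrt{\lambda_0},\quad
& t_1\le t_0\le4,\\
\tau=1+\lambda_0, & \eta=0, & 4\le t_0\le10.
\end{array}
\]
Slightly larger values of $\tau$ and $\eta$ give the required bases.

\paragraph{The case $2\le t_0\le t_1$.}
Fix $0<\mu\le1$ and $\eta\ge0$. Put $\alpha=1-\mu$ and $\kappa=\alpha+2\eta$,
and assume $\kappa>0$. Let $\mathbb R^{d_0}=E\oplus E'$, with
$\dim E=\dim E'=p-1$. Let $a_1,\dots,a_p\in E$ and $b_1,\dots,b_p\in E'$ be the
unit vectors to the vertices of two regular simplices. Thus $\sum a_i=0$ and
$\sum a_ia_i^T=p/(p-1)$ on $E$, and likewise for the $b_j$.

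The vertices are the sites $(i,j)$ of a $p\times p$ array. Let $V_{ij}$ be the
span of $a_i$ and $b_j$, with projector $\Pi_{ij}$ and orthonormal basis
\[
n_{ij}=\sqrt\alpha\,a_i+\sqrt\mu\,b_j,\qquad
m_{ij}=\sqrt\alpha\,b_j-\sqrt\mu\,a_i .
\]
The vertex $(i,j)$ receives a support with vector $n_{ij}$ from each other
vertex of its row. It receives a support with vector $m_{ij}$ from each other
vertex of its column.

For the braces choose $g_1,\dots,g_{\lfloor\eta p\rfloor}\in\mathbb Z_p$ such
that the circulant graph with these generators has all nontrivial adjacency
eigenvalues $o(p)$. Independent uniform generators have this property with high
probability, by Hoeffding's inequality. Put braces $(i,j)\to(i,j+g_l)$ with
vector $a_i$, and $(i,j)\to(i+g_l,j)$ with vector $b_j$.

Then $Z_0=2d_0+4\lfloor\eta p\rfloor$, so $Z_0/d_0\to2+2\eta$. The supports
have adjacency eigenvalues at least $-4$, so $\chi=o(Z_0)$. Since the simplices
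are centered,
\[
S_{ij}^{\rm out}=(p\alpha-1)\Pi_{ij}+\frac{\mu p}{p-1},\qquad
S_{ij}^{\rm in}=(p-1)\Pi_{ij},\qquad
S_{ij}^{\rm br}=2\lfloor\eta p\rfloor\Pi_{ij}.
\]
Lemma \ref{anchor}, with $\nu=\mu$ and $\Omega=p$, gives (b) for large $p$ if
\begin{equation}
\lambda<\mu-\frac{\mu}{1+\kappa}.
\label{rook}
\end{equation}

We show that Eq.~(\ref{rook}) also gives (a). Choose $x\in(1,1+\kappa)$ with
$(1-1/x)\mu\ge\lambda$, and let $\delta=1+\kappa-x>0$. Define the arrays
\[
\xi_{ij}=a_i\cdot u_{ij},\quad\zeta_{ij}=b_j\cdot u_{ij},\quad
Y=\sqrt\alpha\,\xi+\sqrt\mu\,\zeta,\quad Y'=\sqrt\alpha\,\zeta-\sqrt\mu\,\xi .
\]
Let $P$ and $P'$ be the projectors which average an array over its second and
its first index. The row supports leaving $(i,j)$ have energy
\begin{align*}
&\sum_{j'}\big(\sqrt\alpha\,\xi_{ij}+\sqrt\mu\,b_{j'}\cdot u_{ij}-Y_{ij'}\big)^2\\
&\qquad=p\,(\sqrt\alpha\,\xi-PY)_{ij}^2
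+\sum_{j'}\big(\sqrt\mu\,b_{j'}\cdot u_{ij}-(Y-PY)_{ij'}\big)^2 ;
\end{align*}
the term $j'=j$ on the left is zero. Apply Eq.~(\ref{split}) with $s=1-1/x$ to
the last sum, and treat the columns in the same way. Adding the braces,
\[
u^TKu\ge\lambda|u|^2+p\,Q-o(p)\big(|\xi|^2+|\zeta|^2\big),
\]
where
\begin{align*}
Q={}&|\sqrt\alpha\,\xi-PY|^2+|\sqrt\alpha\,\zeta-P'Y'|^2
+2\eta\big(|\xi-P\xi|^2+|\zeta-P'\zeta|^2\big)\\
&-(x-1)\big(|Y-PY|^2+|Y'-P'Y'|^2\big).
\end{align*}
The form $Q$ splits over the four joint eigenspaces of $(P,P')$.
On the eigenspace $(0,0)$ it equals $\delta(|\xi|^2+|\zeta|^2)$, and on $(1,1)$
it equals $\mu(|\xi|^2+|\zeta|^2)$.
On $(1,0)$, which has dimension $p-1$, impose $\xi=0$. Then
\[
Q=\big(\mu+\alpha+2\eta-(x-1)\alpha\big)|\zeta|^2\ge\delta|\zeta|^2 .
\]
On $(0,1)$ impose $\zeta=0$, which gives $Q\ge\delta|\xi|^2$.
We have imposed $2(p-1)=d_0$ conditions, so (a) holds for large $p$.

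Now take $\mu=\lambda_0+\sqrt{\lambda_0}$ and $2+2\eta=t_0$. Then
$\kappa=\sqrt{\lambda_0}$, and the right side of Eq.~(\ref{rook}) is
$\lambda_0$.

For $t_0=2$ there are no braces and $Z_0=2d_0$ exactly. Odd $d_0$ is obtained
from a $p\times(p+1)$ array and simplices with $p$ and $p+1$ vertices.
Again $Z_0=2d_0$ and $d_0$ conditions are imposed. Some factors $p$ become
$p+1$, which affects only the error terms.

It remains to balance these bases. The braces are balanced already. Let $p$ be
even and $\sigma_j=(-1)^j$.

For $t_0>2$ multiply the vector of the support $(i,j)\to(i,j')$ by
$\sigma_j\sigma_{j'}$. At $(i,j)$ the outgoing minus the incoming vectors of the
row then add up to $\sigma_j\sqrt\mu\sum_{j'}\sigma_{j'}b_{j'}$. This vector has
length at most $p/\sqrt{p-1}\le2\sqrt p$, and it is opposite at $(i,2l-1)$ and
$(i,2l)$. Join these two vertices by $2\lceil\sqrt p\,\rceil$ new edges whose
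unit vectors cancel it. Do the same in the columns.
The degree grows by $o(p)$. The matrix $K$ does not decrease, on the base or on
its covering tree, so the gap is preserved.

For $\eta=0$ multiply instead the vectors of all supports leaving $(i,j)$ by
$\sigma_i$. At $(i,j)$ the outgoing minus the incoming vectors add up to
$-\sigma_ip\sqrt\mu\,b_j$ for the row, and to $\sigma_ip\sqrt\alpha\,b_j$ for
the column. So the base is balanced for $\mu=1/2$, with no new edges.
In this case Eq.~(\ref{rook}) reads $\lambda<1/6$, and
$d_0=2(p-1)\equiv2\pmod4$.

\begin{proof}[Proof of Theorem \ref{lower}]
Let $t>2$. Choose $\lambda$ and $\epsilon>0$ with
$R^2t(1+\epsilon)<\lambda<\Lambda(t)$, and $t_0\in(2,t)$ with
$\Lambda(t_0)>\lambda$. Fix a balanced base with gap $\lambda$, even degree
$Z_0<td_0$ and $\chi\le\epsilon Z_0$.

Write $d=kd_0+d_1$ with $1\le d_1\le d_0$, and put $k$ copies of the base in
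orthogonal subspaces. On each of the remaining $d_1$ axes put a one-vertex base,
sharing $\lfloor(Z-kZ_0)/2\rfloor$ loops among them as evenly as possible.
Since $Z-kZ_0\to\infty$, these bases eventually have gap $\lambda$, by
Eq.~(\ref{tight}), and $\chi$ at most $\epsilon$ times their degree.
Superpose the lifts, and add a matching if $Z$ is odd.
By Eq.~(\ref{lift}), $L$ is uniformly positive on the complement of the
translations for $d$ large. If $Z$ is even the networks are balanced.

Let $t=2$. Take the base with $t_0=2$ and $d_0=d$, with gap $\lambda$ between
$2R^2$ and $\Lambda(2)$. Add $Z-2d=o(d)$ matchings to its lifts, and apply
Eq.~(\ref{lift}). The balanced base with $\mu=1/2$ gives the last statement in
the same way, since $2R^2<1/6$.
\end{proof}

\subsection{Isostatic networks in finite dimension}

Stability at the isostatic point does not need large $d$.

\begin{theorem}\label{finite}
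For every $d\ge2$ there is a tree-like sequence with $Z=2d$ in which $L$ is
positive definite on the complement of the translations for $R\le0.035$.
For $d=3$ one can take $R\le0.04$.
\end{theorem}

These networks are not claimed to be balanced. For comparison,
$R_0(2)=0$ and $R_0(2.1)\approx0.024$.

\begin{proof}
The vertices of the base are the unit vectors $v$ to the vertices of a regular
$12$-gon for $d=2$, and of a regular dodecahedron for $d=3$. Each has $d$
neighbors $v'$, with $v\cdot v'=\rho$. For each ordered pair of neighbors put an
edge $v\to v'$ with vector $v'$. The degree is $2d$, and
\[
\sum_{v'}v'=d\rho\,v,\qquad
\sum_{v'}v'v'^T=d\rho^2\,vv^T+\mu\,(1-vv^T).
\]
The values of $\rho$ and $\mu$, and the parameters that we use, are
\[
\begin{array}{c|ccccc}
d & \rho & \mu & s & w & \lambda\\ \hline
2 & \sqrt3/2 & 1/2 & 0.2 & 0.04 & 0.005\\
3 & \sqrt5/3 & 2/3 & 0.25 & 0.035 & 0.007
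\end{array}
\]

In Lemma \ref{cert} put $s$ at the tails and $-w$ at the heads. The eigenvalues
of $M_v$ are $M_\parallel=sd\rho^2-dw-\lambda$ along $v$ and
$M_\perp=s\mu-\lambda$ orthogonally to $v$. Both are positive, and the
conditions of the lemma are
\[
\Big(s-\frac w{1+w}\Big)\Big(\frac{\rho^2}{M_\parallel}
+\frac{1-\rho^2}{M_\perp}\Big)\le1,\qquad
\frac s{1-s}-w\le M_\parallel .
\]
For $d=2$ they read $0.988\ldots\le1$ and $0.21\le0.215$. For $d=3$ they read
$0.995\ldots\le1$ and $0.298\ldots\le0.304\ldots$\,. This proves (b).

For (a) write $u_v=y_vv+z_v$ with $z_v\perp v$, and let $P$ be the average over
the neighbors. The edges leaving $v$ have energy
\[
d\,(\rho y-Py)_v^2+\sum_{v'}\big(v'\cdot z_v-y_{v'}+(Py)_v\big)^2 .
\]
Use Eq.~(\ref{split}), with $w/(1+w)$ in place of $s$, and sum over $v$:
\[
u^TKu\ge\frac{w\mu}{1+w}|z|^2+d\,y^T\big[(\rho-P)^2-w(1-P^2)\big]y .
\]
For both graphs the eigenvalues of $P$ are $1$, then $\rho$ with multiplicity
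$d$, then numbers not larger than $1/2$. On the complement of the eigenspace of
$\rho$ the bracket is at least
$\min\{(1-\rho)^2,(\rho-\frac12)^2-w\}>0.017$. Also $w\mu/(1+w)>0.019$.
So (a) holds.

Every $d\ge2$ is a sum of $2$'s and $3$'s, so we can superpose lifts of these
two bases. Since $\|\Delta\|\le2Z=4d$, Eq.~(\ref{lift}) gives
$L\succeq\lambda-4R^2-o(1)$, with $\lambda=0.005$ in general and $\lambda=0.007$
for $d=3$.
\end{proof}

\section{Conclusion}

We determined, for $d\to\infty$, the largest compression that the block matrix
model can sustain on tree-like regular graphs, over all choices of contact
vectors. It exceeds the value for independent vectors at every $t\ge2$, and it
is discontinuous at the isostatic point. Isostatic networks with a finite
stability range exist in every dimension $d\ge2$.

The proof shows where the square root law is lost. An edge with the same cavity
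stiffness at its two ends leads to Eq.~(\ref{sym}), that is to the gap
$t-2\sqrt{t-1}$, which vanishes as $(t-2)^2/4$. In the optimal networks near
$t=2$ a support is stiff at one end and acts as a load at the other. The loads
on a particle are concentrated in a few directions, in which its own supports
make it very stiff.

Our networks have equal stiffnesses and equal forces. Their vectors are not
differences of positions, and several vectors at a vertex can coincide. So the
results do not contradict \cite{wsnw}, which concerns packings in space, and
they do not decide the conjecture of \cite{lnpr}.
We have not determined $R_{\max}$ in finite dimension, nor the balanced optimum
at exactly $Z=2d$. It would be interesting to know whether the optimum near
$t=2$, reached here on random lifts, can be reached on a uniformly random
regular graph.

\end{document}
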